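# From white noise to density estimation: the exact price for transferring an arbitrary estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé observed that the risk bounds for T-estimators in the white noise model carry over to density estimation with Hellinger loss, with the root density in the role of the signal. We show that such a transfer holds for every estimator, and we compute its price. Given any white noise estimator at the noise level classically associated with $n$ observations, there is an estimator based on about $Kn$ i.i.d. observations whose quadratic risk is at most $C+o(1)$ times as large, simultaneously at all densities. No smoothness, boundedness, positivity or entropy assumption is made. The optimal relation between the two constants is
$$K=\frac{2(C-1)}{C-2-\log(C-1)},\qquad C>2 .$$
In particular, a transfer with bounded loss is possible if and only if the sample size is multiplied by more than two. The same threshold holds for independent observations with different distributions, for which we also obtain robustness and exponential deviation bounds.

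*AMS subject classifications.* Primary 62G07, 62B15; secondary 62B10, 62G35.

*Key words and phrases.* White noise, Hellinger distance, comparison of experiments, mutual information, T-estimators.

## 1 Introduction

### 1.1 Some motivations

Let $s$ be an unknown density on $[0,1]$. We may observe an i.i.d. sample $X_1,\dots,X_N$ from $s$, or the process
$$dY(x)=\sqrt{s(x)}\,dx+\frac{1}{2\sqrt n}\,dW(x),\qquad 0\le x\le 1, \tag{1.1}$$
where $W$ is a Wiener process. We call (1.1) a *white noise observation of size* $n$, where $n>0$ need not be an integer. Nussbaum (1996) proved that, for $N=n$, the two experiments are asymptotically equivalent on Hölder balls of smoothness larger than $1/2$ whose elements are bounded away from zero. Without such restrictions the equivalence fails.

Birgé (2003, Section 7.3.3) pointed out that something survives. His T-estimators satisfy the same oracle inequalities in both experiments, whatever $s$, provided that the loss is measured between root densities. He also noted the limits of this parallel: it holds up to constants, and it concerns one family of estimators.

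Is the parallel a property of T-estimators, or of the two experiments? In other words, can *any* white noise estimator be matched at *every* density by an estimator based on a sample? If so, how many observations are needed, and by how much must the risk increase?

### 1.2 About the answer

The two costs have to be measured separately. On a general parameter set the risk may drop abruptly at some sample size, so a constant factor in $N$ cannot be converted into a constant factor in the risk.

Theorem 1 gives the exact trade-off. If $N/n\to K$, the best possible factor in the risk converges to an explicit number $C(K)$. It is infinite for $K\le2$ and decreases to $2$ as $K\to\infty$. Birgé's parallel uses the noise level $N^{-1/2}$, which corresponds to $K=4$ and $C(4)\approx6.36$.

The result has two limitations. The transferred estimator is obtained by a minimax argument, and we give no algorithm for computing it. The transfer also goes in one direction only, which is unavoidable (see Section 2.3).

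### 1.3 Some historical remarks

The domain of asymptotic equivalence was extended by Brown, Carter, Low and Zhang (2004) and by Ray and Schmidt-Hieber (2018). Counterexamples are due to Brown and Zhang (1998) for low smoothness and to Ray and Schmidt-Hieber (2019) for small densities. These works compare all decision problems under regularity conditions, while we consider one loss and impose no conditions.

Assumption-free bounds for the Hellinger risk are provided by T-estimators and by the $\rho$-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018). They are expressed through some dimension of the model. Entropy also governs many minimax rates, as in Yang and Barron (1999) or, for convex sets in the Gaussian model, Neykov (2023). One can therefore compare minimax risks by combining Fano's lemma with Birgé's bounds. That route loses large factors in both the risk and the sample size, as well as an additive term of order $1/N$. We know of no earlier determination of either factor.

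Our proof uses neither tests nor nets. It relies on the relation between information and quadratic risk in Gaussian noise, due to Duncan (1970) and Guo, Shamai and Verdú (2005). Comparing the information in a sample with Hellinger distances is familiar from Haussler and Opper (1997). Trading one channel for another along a well-chosen path is in the spirit of Barbier and Macris (2019), and the random deletion of observations in Section 4.3 comes from the area theorems of coding theory (Méasson, Montanari, Richardson and Urbanke, 2009). The lower bound combines the strong converse argument of Wolfowitz (1957) with perturbations that a sample cannot detect, a device also used by Bousquet, Kane and Moran (2019).

### 1.4 About the organization of the paper

Section 2 explains informally where the formula comes from. The theorems are stated in Section 3. The upper bounds are proved in Section 4 and the lower bound in Section 5. Two auxiliary lemmas are proved in the Appendix.

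### 1.5 Two illustrations

Let $\|\cdot\|$ be the norm of $\mathbb L_2=\mathbb L_2([0,1],dx)$ and $h^2(s,t)=\|\sqrt s-\sqrt t\|^2/2$. By (3.3) and Corollary 1 below, for every $N$, any white noise estimator $\tilde\theta$ at noise level $\sigma=N^{-1/2}$ yields a density estimator $\hat s(X_1,\dots,X_N)$ such that
$$\mathbb E_s\big[h^2(s,\hat s)\big]\le 7.85\;\mathbb E_s\big[\|\tilde\theta-\sqrt s\|^2\big]\quad\text{for all densities } s. \tag{1.2}$$

First take finitely many linear spaces $S_m\subset\mathbb L_2$ with dimensions $D_m$, and weights satisfying $\sum_m e^{-\Delta_m}\le1$. The mixture of projection estimators of Leung and Barron (2006) has risk at most $\min_m\{\operatorname{dist}^2(\theta,S_m)+\sigma^2(D_m+4\Delta_m)\}$ at the signal $\theta$. Hence some $\hat s$ satisfies
$$\mathbb E_s\big[h^2(s,\hat s)\big]\le7.85\,\min_m\Big\{\operatorname{dist}^2(\sqrt s,S_m)+\frac{D_m+4\Delta_m}{N}\Big\}.$$
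This is the linear case of Theorem 7 in Birgé (2003), with a small explicit constant.

Next take a finite-dimensional closed convex set $S\subset \mathbb L_2$. For $t\in S$, let $D(t)$ be the expected squared norm of the projection of a standard Gaussian vector onto the tangent cone of $S$ at $t$. Least squares on $S$ has risk at most $\inf_{t\in S}\{\|\theta-t\|^2+\sigma^2D(t)\}$ (Bellec, 2018). Hence some $\hat s$ satisfies
$$\mathbb E_s\big[h^2(s,\hat s)\big]\le7.85\,\inf_{t\in S}\Big\{\|\sqrt s-t\|^2+\frac{D(t)}N\Big\}.$$

## 2 Two obstacles to the transfer, some heuristics

The computations of Sections 2.1 and 2.2 are informal. They are made rigorous in Section 5.

### 2.1 Holes

Let $A_1,\dots,A_M$ be subsets of $[0,1]$ of small measure $p$, independent under Lebesgue measure. Let $s_j$ be uniform on the complement of the "hole" $A_j$. After centering, the functions $\sqrt{s_j}$ are orthogonal with squared norm about $p$. A white noise observation therefore identifies $j$ as long as $\log M<2np$.

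Each $X_i$, on the other hand, only excludes a proportion $p$ of the candidates, so the sample identifies $j$ only if $\log M<Np$. Thus $2n$ observations are needed.

### 2.2 Spikes

Now put a mass $\eta p$, with $0<\eta\le1$, back into the hole, in the form of thin high spikes whose positions are too variable to be learned. The roots of the spikes are almost orthogonal to the functions used to identify $j$. The white noise still identifies $j$, and ignoring the spikes costs $\eta p$.

To the sample, the hole now seems filled up to the level $\eta$. The information per observation falls from $p$ to $p\,\varphi(\eta)$, where
$$\varphi(\eta)=1-\eta+\eta\log\eta. \tag{2.1}$$
If $N\varphi(\eta)<2n$, the sample finds neither the hole nor the spikes, and its risk is about $(1+\eta)p$. The ratio of the two risks is then $1+1/\eta$. Our main theorem says that nothing worse can happen.

### 2.3 The opposite direction

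One observation identifies a density among $M$ densities with disjoint supports. Their roots are orthonormal, so Fano's lemma keeps the white noise risk bounded away from zero when $\log M$ is much larger than $n$. No general transfer from samples to white noise can therefore exist.

## 3 The transfer theorems

### 3.1 The i.i.d. setting

Estimators of $\sqrt s$ take their values in $\mathbb L_2$. For an estimator $\tilde\theta$ based on (1.1), we set $R(s,\tilde\theta)=\mathbb E_s[\|\tilde\theta-\sqrt s\|^2]$.

**Definition 1** *The transfer constant $\Gamma(N,n)$ is the infimum of the numbers $C$ with the following property. For every estimator $\tilde\theta$ based on a white noise observation of size $n$, there is an estimator $\hat\theta(X_1,\dots,X_N)$ such that*
$$\mathbb E_s\big[\|\hat\theta-\sqrt s\|^2\big]\le C\,R(s,\tilde\theta)\quad\text{for all densities } s \text{ on } [0,1].$$

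The function $\varphi$ decreases from $1$ to $0$ on $[0,1]$. For $2<K\le+\infty$ we may therefore define
$$C(K)=1+1/\eta_K,\qquad\text{where }\ \varphi(\eta_K)=2/K. \tag{3.1}$$
This is the relation given in the abstract. We set $C(K)=+\infty$ for $K\le2$.

**Theorem 1** *i) Let $2<K<+\infty$, $n>0$ and $N\ge1$. If $\nu$ is a Poisson variable with mean $Kn$, then*
$$\Gamma(N,n)\le C(K)\big/\,\mathbb P[\nu\le N]. \tag{3.2}$$

*ii) If $n\to+\infty$ and $N/n\to K\in[0,+\infty]$, then $\Gamma(N,n)\to C(K)$.*

Some comments are in order.

i) There is no additive remainder term. Superefficiency and exponentially small risks are transferred along with minimax rates and oracle inequalities.

ii) The lower bound is proved for the minimax risk over finite families of histograms. Thus $C(K)$ is also the best asymptotic constant for comparing minimax risks over arbitrary classes of densities.

iii) One has $C(3)\approx10.9$, $C(4)\approx6.36$ and $C(8)\approx3.6$. Moreover, $C(2+x)\sim(2/x)\log(1/x)$ as $x\downarrow0$, and $C(K)-2\sim2/\sqrt K$ as $K\to\infty$.

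iv) Our estimators take their values in $\mathcal B=\{\theta\in\mathbb L_2:\theta\ge0,\ \|\theta\|\le1\}$. To obtain a genuine density, set $\hat s=\hat\theta^2/\|\hat\theta\|^2$, with $\hat s=1$ if $\hat\theta=0$. The squared distance from $\sqrt s$ to the line spanned by $\sqrt{\hat s}$ is $1-[1-h^2(s,\hat s)]^2$. Hence
$$h^2(s,\hat s)\le h^2(s,\hat s)\big[2-h^2(s,\hat s)\big]\le\|\hat\theta-\sqrt s\|^2. \tag{3.3}$$

v) The upper bound cannot come from a comparison of experiments in Le Cam's sense. In Section 5 with $\eta=1$, an index is recovered from the white noise with probability tending to one, and from the sample with probability tending to zero, however fast $N$ grows.

### 3.2 The independent setting

Now let $X_1,\dots,X_N$ be independent with densities $\mathbf s=(s_1,\dots,s_N)$ and joint law $P_{\mathbf s}$. The target is $\sqrt{\mathbf s}=(\sqrt{s_1},\dots,\sqrt{s_N})$ in the Hilbert space $\mathbb L_2^N$, and we set $\mathbf h^2(\mathbf s,\mathbf t)=\sum_ih^2(s_i,t_i)$.

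The Gaussian counterpart consists of $N$ independent white noise observations of size $n$, one for each $s_i$. We again write $R(\mathbf s,\tilde\theta)$ for the quadratic risk of an estimator based on them.

**Theorem 2** *Let $0<n<1/2$ and $\varepsilon=1-2n$. Let $\tilde\theta$ be any estimator of $\sqrt{\mathbf s}$ in the Gaussian counterpart.*

*i) For each $\eta\in(0,\varepsilon)$ there is an estimator $\hat\theta(X_1,\dots,X_N)$ with values in $\mathcal B^N$ such that, for all $\mathbf s$,*
$$\mathbb E_{\mathbf s}\big[\|\hat\theta-\sqrt{\mathbf s}\|^2\big]\le\frac{1-\eta+\log(1/\eta)}{\varepsilon-\eta}\,R(\mathbf s,\tilde\theta). \tag{3.4}$$

*ii) There is an estimator $\hat\theta(X_1,\dots,X_N)$ with values in $\mathcal B^N$ such that, for all $\mathbf s$, $\mathbf t$ and $\xi>0$,*
$$\mathbb P_{\mathbf s}\Big[\varepsilon^2\|\hat\theta-\sqrt{\mathbf t}\|^2>16R(\mathbf t,\tilde\theta)+96\,\mathbf h^2(\mathbf s,\mathbf t)+48\xi\Big]\le e^{-\xi}. \tag{3.5}$$

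Inequality (3.5) has the form of the bounds known for T-estimators and $\rho$-estimators, with the dimension of the model replaced by the risk of an arbitrary Gaussian estimator. That estimator is not required to be robust or to have light tails.

**Corollary 1** *Let $N>2n$ and $\varepsilon=1-2n/N$. Then $\Gamma(N,n)$ is bounded by the constant in (3.4). In particular, $\Gamma(N,N/4)<7.85$.*

*Moreover, for any $\tilde\theta$ based on (1.1), there is an estimator $\hat\theta$ with values in $\mathcal B$ such that, for all $\mathbf s$, all densities $t$ and all $\xi>0$,*
$$\mathbb P_{\mathbf s}\Big[\varepsilon^2\|\hat\theta-\sqrt t\|^2>16R(t,\tilde\theta)+\frac{96}N\sum_{i=1}^Nh^2(s_i,t)+\frac{48\xi}N\Big]\le e^{-\xi}. \tag{3.6}$$

*Proof:* The average of $N$ independent white noise observations of size $n/N$ with a common drift is a white noise observation of size $n$. Apply $\tilde\theta$ to this average and repeat the result in all $N$ coordinates. At $\mathbf t=(t,\dots,t)$ this estimator has risk $NR(t,\tilde\theta)$. Now apply Theorem 2, average the coordinates of the resulting estimator, and use the convexity of the squared norm. The numerical bound corresponds to $\varepsilon=1/2$ and $\eta=1/7$. □

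Integrating (3.6) in the i.i.d. case and using Jensen's inequality gives, for all $q\ge2$,
$$\mathbb E_s\big[\|\hat\theta-\sqrt s\|^q\big]\le c(q)\,\varepsilon^{-q}\Big(\mathbb E_s\big[\|\tilde\theta-\sqrt s\|^q\big]+N^{-q/2}\Big).$$

We do not claim that the constants in Theorem 2 are optimal, but the condition $n<1/2$ is. If either conclusion held for $n=1/2$ with constants independent of $N$, the proof of Corollary 1 would give a risk bound of order $R(s,\tilde\theta)+1/N$ at $K=2$. Proposition 2 below, with small $\eta$, excludes this.

## 4 Proofs of the upper bounds

### 4.1 Some preliminary results

For a square integrable random element $U$ of a Hilbert space, we set
$$v(U\mid\mathcal F)=\mathbb E\big[\|U-\mathbb E[U\mid\mathcal F]\|^2\big].$$
This is a number, which decreases when $\mathcal F$ grows. Its square root is a seminorm in $U$, bounded by $(\mathbb E\|U\|^2)^{1/2}$.

The first lemma is a form of the classical minimax argument of Wald (1950). It reduces everything to Bayes risks for finitely supported priors.

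**Lemma 1** *Let $\mathcal C$ be a closed bounded convex subset of a separable Hilbert space. Let $(Q_j,\theta_j,r_j)_{j\in\mathcal J}$ be any family in which $Q_j$ is an absolutely continuous probability on $[0,1]^N$, $\theta_j\in\mathcal C$ and $r_j\in[0,+\infty]$. Assume that*
$$v(\theta_J\mid\mathbf X)\le\mathbb E[r_J]$$
*whenever $J$ takes finitely many values in $\mathcal J$ and $\mathbf X$ has law $Q_J$ given $J$. Then some estimator $\hat\theta$ with values in $\mathcal C$ satisfies $\int\|\hat\theta-\theta_j\|^2dQ_j\le r_j$ for all $j\in\mathcal J$.*

The second lemma is the source of the exact constant.

**Lemma 2** *For $w,w_0\ge0$, $0\le f\le\sqrt w$ and $0<\eta\le1$,*
$$w\log(w/w_0)-w+w_0\ \ge\ (1-\eta)(f-\sqrt{w_0})^2-\log(1/\eta)\,(w-f^2).$$

We now let the size of the Gaussian observation vary. Let $J$ take finitely many values, let $T=\theta_J$, and let $E$ be the linear span of the possible values of $T$. Let $W'$ be a standard Brownian motion in $E$, independent of all the other variables, and set
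$$G_\tau=2\tau T+W'_\tau,\qquad\mathcal G_\tau=\sigma(G_u,\ u\le\tau).$$
The variable $G_\tau$ is sufficient for $T$ in $\mathcal G_\tau$. Moreover, $G_n/(2n)$ is distributed as the projection onto $E$ of the white noise observation of size $n$ with drift $T$, and this projection is sufficient too. Hence $v(T\mid\mathcal G_n)$ is the white noise Bayes risk. In particular, it is at most the prior average of the risk of any $\tilde\theta$.

We use the following identity of Guo, Shamai and Verdú (2005). If $T$ is a square integrable random vector and $\zeta$ is an independent standard Gaussian vector, then the mutual information satisfies
$$\frac d{du}I(T;\sqrt u\,T+\zeta)=\frac12\,v(T\mid\sqrt u\,T+\zeta).$$
Let $Z$ be a random variable such that $(J,Z)$ is independent of $W'$. Applying the identity conditionally on $Z$, with $u=4\tau$, we get for $0\le a\le b$
$$I(J;\mathcal G_b\mid Z,\mathcal G_a)=2\int_a^bv(T\mid Z,\mathcal G_\tau)\,d\tau. \tag{4.1}$$
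The integrand is nonincreasing. It is also continuous, by Bayes' formula and dominated convergence.

The next proposition bounds from below the area by which one additional observation lowers this risk curve.

**Proposition 1** *Let $(J,Z,X)$ be independent of $W'$, where $X\in[0,1]$ has conditional density $q$ given $(J,Z)$. Let $0<\eta\le1$ and $\kappa_\eta=1-\eta+\log(1/\eta)$. Then, for $0\le a\le b$,*
$$2\int_a^b\big[v(T\mid Z,\mathcal G_\tau)-v(T\mid Z,X,\mathcal G_\tau)\big]d\tau\ \ge\ (1-\eta)\,v(\sqrt q\mid Z,\mathcal G_a)-\kappa_\eta\,v(\sqrt q\mid Z,\mathcal G_b). \tag{4.2}$$

*Proof:* Given $(J,Z,\mathcal G_a)$, the variable $X$ is independent of $\mathcal G_b$. Expanding $I(J,X;\mathcal G_b\mid Z,\mathcal G_a)$ by the chain rule in both orders therefore gives
$$I(J;\mathcal G_b\mid Z,\mathcal G_a)=I(X;\mathcal G_b\mid Z,\mathcal G_a)+I(J;\mathcal G_b\mid Z,X,\mathcal G_a).$$
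All terms are finite, since $J$ takes finitely many values. By (4.1), the left-hand side of (4.2) thus equals $I(X;\mathcal G_b\mid Z,\mathcal G_a)$.

The conditional densities of $X$ given $(Z,\mathcal G_b)$ and given $(Z,\mathcal G_a)$ are $w=\mathbb E[q\mid Z,\mathcal G_b]$ and $w_0=\mathbb E[q\mid Z,\mathcal G_a]$. Hence
$$I(X;\mathcal G_b\mid Z,\mathcal G_a)=\mathbb E\int_0^1\big[w\log(w/w_0)-w+w_0\big]dx.$$
We apply Lemma 2 under the integral with $f=\mathbb E[\sqrt q\mid Z,\mathcal G_b]$, which satisfies $0\le f\le\sqrt w$ by Jensen's inequality. On the one hand,
$$\mathbb E\int_0^1(w-f^2)\,dx=v(\sqrt q\mid Z,\mathcal G_b).$$
On the other hand, $\sqrt{w_0}$ is measurable with respect to $(Z,\mathcal G_a)$, so
$$\mathbb E\|f-\sqrt{w_0}\|^2\ge v(f\mid Z,\mathcal G_a)=v(\sqrt q\mid Z,\mathcal G_a)-v(\sqrt q\mid Z,\mathcal G_b).$$
Together these give (4.2). □

### 4.2 Proof of Theorem 1, part i)

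Fix a finitely supported prior on densities. Let $T=\sqrt{s_J}$ and let $X_1,X_2,\dots$ be i.i.d. with density $s_J$ given $J$. Set
$$m_i(\tau)=v(T\mid X_1,\dots,X_i,\mathcal G_\tau),\qquad m(\lambda,\tau)=\sum_{i\ge0}e^{-\lambda}\frac{\lambda^i}{i!}\,m_i(\tau).$$
The function $m$ is continuous and nonincreasing in both variables. It is continuously differentiable in $\lambda$, with
$$-\partial_\lambda m(\lambda,\tau)=\sum_{i\ge0}e^{-\lambda}\frac{\lambda^i}{i!}\,\big[m_i(\tau)-m_{i+1}(\tau)\big].$$
Apply Proposition 1 with $Z=(X_1,\dots,X_i)$ and $X=X_{i+1}$, so that $\sqrt q=T$. Averaging over $i$ gives
$$2\int_a^b-\partial_\lambda m(\lambda,\tau)\,d\tau\ \ge\ (1-\eta)\,m(\lambda,a)-\kappa_\eta\,m(\lambda,b). \tag{4.3}$$

Let $\alpha=m(0,n)$ be the white noise Bayes risk, and let $\beta=m(Kn,0)$ be the Bayes risk for a sample of Poisson size. We claim that $\beta\le C(K)\alpha$, and we may assume that $\beta>\alpha$. The proof consists in evaluating in two ways the integral
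$$\mathcal I=2\int_0^{Kn}\!\!\int_0^n\mathbb 1_{\{\alpha<m(\lambda,\tau)<\beta\}}\,\big[-\partial_\lambda m(\lambda,\tau)\big]\,d\tau\,d\lambda .$$

For fixed $\tau$, the integral with respect to $\lambda$ is at most $\beta-\alpha$, by monotonicity. Hence $\mathcal I\le2n(\beta-\alpha)$.

For fixed $\lambda\le Kn$, we have $m(\lambda,0)\ge\beta$ and $m(\lambda,n)\le\alpha$. The set of $\tau\in[0,n]$ such that $\alpha<m(\lambda,\tau)<\beta$ is therefore an interval $(a,b)$ with $m(\lambda,a)=\beta$ and $m(\lambda,b)=\alpha$. Using (4.3) on this interval, we obtain
$$2n(\beta-\alpha)\ \ge\ \mathcal I\ \ge\ Kn\big[(1-\eta)(\beta-\alpha)-\alpha\log(1/\eta)\big].$$
Now take $\eta=\eta_K\in(0,1)$, for which $2/K=1-\eta-\eta\log(1/\eta)$. The last inequality becomes $\eta(\beta-\alpha)\le\alpha$, which is the claim.

Finally, $m_i(0)\ge m_N(0)$ for $i\le N$, so that
$$\mathbb P[\nu\le N]\;m_N(0)\le\beta\le C(K)\,\alpha\le C(K)\,\mathbb E\big[R(s_J,\tilde\theta)\big].$$
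Lemma 1 with $\mathcal C=\mathcal B$ gives (3.2). □

### 4.3 Proof of Theorem 2

Consider all triples $(Q,\mathbf s,\mathbf t)$, where $Q$ is a probability on $[0,1]^N$ with finite Kullback–Leibler divergence $\mathrm{KL}(Q,P_{\mathbf s})$. Let $J=(Q,\mathbf s,\mathbf t)$ be a random triple taking finitely many values. Let $\mathbf X$ have law $Q$ given $J$, and set $T=(T_1,\dots,T_N)=\sqrt{\mathbf t}$.

For $A\subset\{1,\dots,N\}$ write $X_A=(X_i)_{i\in A}$. Let $E_\lambda$ denote the average over a random set $A$ which contains each index independently with probability $\lambda$. For any set function $F$,
$$\frac d{d\lambda}E_\lambda F(A)=\sum_{i=1}^NE_\lambda\big[F(A\cup\{i\})-F(A\setminus\{i\})\big]. \tag{4.4}$$
We now set
$$m(\lambda,\tau)=E_\lambda\,v(T\mid X_A,\mathcal G_\tau),\qquad\alpha=m(0,n),\qquad\beta=m(1,0).$$
Then $\alpha\le\mathbb E[R(\mathbf t,\tilde\theta)]$ and $\beta=v(T\mid\mathbf X)$. The bounds on $\beta$ that we need are trivial if $\beta\le\alpha$, so we assume that $\beta>\alpha$.

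For each $\lambda\in[0,1]$, the set of $\tau\in[0,n]$ with $m(\lambda,\tau)<\beta$ is an interval $(a_\lambda,n]$, and $m(\lambda,a_\lambda)=\beta$. Integrating first with respect to $\lambda$, as in Section 4.2, we get
$$\int_0^1\mathcal I(\lambda)\,d\lambda\le2n\beta=(1-\varepsilon)\beta,\qquad\text{where }\ \mathcal I(\lambda)=2\int_{a_\lambda}^n-\partial_\lambda m(\lambda,\tau)\,d\tau. \tag{4.5}$$

Let $q_{i,A}$ be the conditional density of $X_i$ given $(J,X_{A\setminus\{i\}})$. By (4.4) and Proposition 1,
$$\mathcal I(\lambda)\ge\sum_iE_\lambda\Big[(1-\eta)\,v\big(\sqrt{q_{i,A}}\mid X_{A\setminus\{i\}},\mathcal G_{a_\lambda}\big)-\kappa_\eta\,v\big(\sqrt{q_{i,A}}\mid X_{A\setminus\{i\}},\mathcal G_n\big)\Big]. \tag{4.6}$$
Since conditioning on more variables decreases $v$, we also have
$$\sum_iE_\lambda\,v\big(T_i\mid X_{A\setminus\{i\}},\mathcal G_{a_\lambda}\big)\ge\beta,\qquad\sum_iE_\lambda\,v\big(T_i\mid X_{A\setminus\{i\}},\mathcal G_n\big)\le\alpha. \tag{4.7}$$

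*Part i).* Keep only the triples with $Q=P_{\mathbf s}$ and $\mathbf t=\mathbf s$. Then $\sqrt{q_{i,A}}=T_i$, and (4.5)–(4.7) give $(1-\varepsilon)\beta\ge(1-\eta)\beta-\kappa_\eta\alpha$. Thus $\beta\le\kappa_\eta\alpha/(\varepsilon-\eta)$, and Lemma 1 with $\mathcal C=\mathcal B^N$ gives (3.4).

*Part ii).* Keep all the triples and set $e(\lambda)=\sum_iE_\lambda\mathbb E\|\sqrt{q_{i,A}}-T_i\|^2$. The seminorm property of $\sqrt v$ implies that, for all $U$, $U'$ and $\mathcal F$,
$$(1-\eta)\,v(U'\mid\mathcal F)-\eta^{-1}\mathbb E\|U-U'\|^2\ \le\ v(U\mid\mathcal F)\ \le\ 2v(U'\mid\mathcal F)+2\,\mathbb E\|U-U'\|^2 .$$
Since $\kappa_\eta\le1/\eta$, (4.6) and (4.7) yield
$$\mathcal I(\lambda)\ge(1-2\eta)\beta-\eta^{-1}\big[2\alpha+3e(\lambda)\big].$$
With $\eta=\varepsilon/4$, (4.5) then gives
$$\varepsilon^2\beta\le16\alpha+24\int_0^1e(\lambda)\,d\lambda. \tag{4.8}$$

To bound the integral, let $F(A)$ be the prior average of the Kullback–Leibler divergence between the laws of $X_A$ under $Q$ and under $P_{\mathbf s}$. Since $P_{\mathbf s}$ is a product measure, the chain rule gives
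$$F(A\cup\{i\})-F(A\setminus\{i\})=\mathbb E\big[\mathrm{KL}(q_{i,A},s_i)\big]\ge\mathbb E\|\sqrt{q_{i,A}}-\sqrt{s_i}\|^2 .$$
We also have $\|\sqrt{q_{i,A}}-T_i\|^2\le2\|\sqrt{q_{i,A}}-\sqrt{s_i}\|^2+4h^2(s_i,t_i)$. Integrating (4.4), we obtain
$$\int_0^1e(\lambda)\,d\lambda\le\mathbb E\big[2\,\mathrm{KL}(Q,P_{\mathbf s})+4\,\mathbf h^2(\mathbf s,\mathbf t)\big].$$
By (4.8) and Lemma 1, a single estimator $\hat\theta$ therefore satisfies, for all triples,
$$\varepsilon^2\int\|\hat\theta-\sqrt{\mathbf t}\|^2dQ\le16R(\mathbf t,\tilde\theta)+96\,\mathbf h^2(\mathbf s,\mathbf t)+48\,\mathrm{KL}(Q,P_{\mathbf s}).$$

Now fix $\mathbf s$ and $\mathbf t$, and let $g=\varepsilon^2\|\hat\theta-\sqrt{\mathbf t}\|^2/48$, which is bounded. Choose $dQ=e^g\,dP_{\mathbf s}/\mathbb E_{\mathbf s}[e^g]$. Then
$$\log\mathbb E_{\mathbf s}[e^g]=\int g\,dQ-\mathrm{KL}(Q,P_{\mathbf s})\le\frac{16R(\mathbf t,\tilde\theta)+96\,\mathbf h^2(\mathbf s,\mathbf t)}{48},$$
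and (3.5) follows from Markov's inequality. □

## 5 The lower bound

### 5.1 A family of densities with holes and spikes

Fix $\eta\in(0,1]$ and $p\in(0,1)$, and set $z=1-p+\eta p$. Let $A_1,\dots,A_M,B_1,\dots,B_L$ be finite unions of intervals in $[0,1]$ which, under Lebesgue measure, are mutually independent events of probability $p$. Define
$$\theta_{jk}=z^{-1/2}\Big(\mathbb 1_{A_j^c}+\sqrt{\eta/p}\;\mathbb 1_{A_j\cap B_k}\Big),\qquad s_{jk}=\theta_{jk}^2,\qquad\bar s_j=z^{-1}\big(\mathbb 1_{A_j^c}+\eta\mathbb 1_{A_j}\big).$$
Both $s_{jk}$ and $\bar s_j$ are densities. Four quantities will be needed. They do not depend on $j$, $k$, $M$ or $L$, and we give their behaviour as $p\to0$:
$$\alpha_p=\frac{\eta p}z\sim\eta p,\qquad\beta_p=1-\Big(\int\theta_{jk}\Big)^2=1-\frac{(1-p+p\sqrt{\eta p})^2}z\sim(1+\eta)p,$$
$$\gamma_p^2=\frac{p(1-p)}z\big(1-\sqrt{\eta p}\big)^2\sim p,\qquad D_p=\int\bar s_j\log\bar s_j=\varphi(\eta)p+O(p^2).$$
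When $\eta=1$, we have $\bar s_j=1$ and $D_p=0$.

**Proposition 2** *Let $n\to+\infty$ and $N/n\to K\in[0,+\infty]$. Assume either that $\eta=1$, or that $K<+\infty$ and $K\varphi(\eta)<2$. For every sufficiently small $p$, one can choose $M$, $L$ and a white noise estimator $\tilde\theta$, all depending on $n$, such that*
$$\limsup_n\,\max_{j,k}R(s_{jk},\tilde\theta)\le\alpha_p\qquad\text{and}\qquad\liminf_n\,\inf_{\hat\theta}\,\max_{j,k}\mathbb E_{s_{jk}}\big[\|\hat\theta-\theta_{jk}\|^2\big]\ge\beta_p ,$$
*where the infimum is over all estimators based on $N$ i.i.d. observations.*

### 5.2 Proof of Theorem 1, part ii)

Proposition 2 gives $\liminf\Gamma(N,n)\ge\beta_p/\alpha_p$, and this ratio tends to $1+1/\eta$ as $p\to0$. We let $\eta\downarrow0$ if $K\le2$, let $\eta\downarrow\eta_K$ if $2<K<+\infty$, and take $\eta=1$ if $K=+\infty$. In each case $\liminf\Gamma(N,n)\ge C(K)$.

Conversely, let $2<K'<K$. A Poisson variable with mean $K'n$ is at most $N$ with probability tending to one, so (3.2) gives $\limsup\Gamma(N,n)\le C(K')$. It remains to let $K'\uparrow K$. □

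### 5.3 Proof of Proposition 2

We interpret $KD_p$ as $0$ when $\eta=1$. For small $p$ we have $KD_p<2\gamma_p^2$, so we can fix positive numbers $\rho'$, $\rho$ and $\gamma<\gamma_p$ such that
$$KD_p<\rho'<\rho<2\gamma^2.$$
We take $M=\lceil e^{\rho n}\rceil$ and $L\ge n^2(pz)^{-2N}$.

**The white noise observation.** The functions $\phi_l=(p-\mathbb 1_{A_l})/\sqrt{p(1-p)}$ are orthonormal, and $\langle\theta_{jk},\phi_l\rangle=\gamma_p\mathbb 1_{\{l=j\}}$. Let $\tilde\jmath$ maximize $\int\phi_l\,dY$ over $l$. These integrals are Gaussian with variance $1/(4n)$, so under $s_{jk}$
$$\mathbb P[\tilde\jmath\ne j]\le e^{-2n(\gamma_p-\gamma)^2}+Me^{-2n\gamma^2}\longrightarrow0 .$$
The estimator $\tilde\theta=z^{-1/2}\mathbb 1_{A_{\tilde\jmath}^c}$ has loss $\alpha_p$ when $\tilde\jmath=j$, and loss at most $2$ otherwise. This proves the first assertion.

**The sample.** Let $(j,k)$ be uniformly distributed. Given the sample, let $(j',k')$ be drawn from the posterior distribution, independently of $(j,k)$. The Bayes risk is then $1-\mathbb E\langle\theta_{jk},\theta_{j'k'}\rangle$.

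If $j'\ne j$ and $k'\ne k$, the two functions are independent under Lebesgue measure, so their scalar product is $1-\beta_p$. In all cases it is at most one. The Bayes risk is therefore at least
$$\beta_p-\mathbb P[j'=j]-\mathbb P[k'=k],$$
and it suffices to show that both probabilities tend to zero.

All joint densities of the sample are bounded by $(pz)^{-N}$, and the posterior probabilities of the $L$ values of $k$ sum to one. Hence
$$\mathbb P[k'=k]\le(pz)^{-N}/L\le n^{-2}.$$

Given $j$, the sample has density $L^{-1}\sum_k\prod_is_{jk}(x_i)$. Consider Lebesgue measure on $[0,1]^N$ and condition on the variables $\mathbb 1_{A_j}(x_i)$, $i\le N$. The $L$ products are then i.i.d., bounded by $(pz)^{-N}$, with mean $\prod_i\bar s_j(x_i)$. The $\mathbb L_1$-distance between the above density and $\prod_i\bar s_j(x_i)$ is thus at most $(pz)^{-N}L^{-1/2}\le1/n$.

Let $\pi_j(\mathbf x)$ be the posterior probability of $j$. We split each integral below according to whether $\prod_i\bar s_j(x_i)$ exceeds $e^{\rho'n}$, and use $\sum_j\pi_j=1$:
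$$\mathbb P[j'=j]\le\frac1n+\frac1M\sum_{j=1}^M\int\pi_j(\mathbf x)\prod_i\bar s_j(x_i)\,d\mathbf x\le\frac1n+\frac{e^{\rho'n}}M+\mathbb P_{\bar s_1}\Big[\sum_{i=1}^N\log\bar s_1(X_i)>\rho'n\Big].$$
The second term tends to zero because $\rho'<\rho$. The last term vanishes if $\eta=1$. Otherwise the sum has mean $(KD_p+o(1))n$ and variance $O(n)$, so this term tends to zero by Chebyshev's inequality. □

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $H$ be the Hilbert space. The estimators with values in $\mathcal C$, identified when they are equal almost everywhere, form a closed bounded convex subset of $\mathbb L_2([0,1]^N;H)$. This set is weakly compact.

On this set, each risk $\ell_j(\hat\theta)=\int\|\hat\theta-\theta_j\|^2dQ_j$ is convex. It is also norm continuous, because the loss is bounded and $Q_j$ is absolutely continuous. It is therefore weakly lower semicontinuous. By the finite intersection property, we may assume that $\mathcal J$ is finite and that all $r_j$ are finite.

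Let $\mathcal R$ be the set of vectors in $\mathbb R^{\mathcal J}$ which dominate, coordinate by coordinate, the risk vector of some estimator. It is convex, and it is closed by compactness and semicontinuity. If $(r_j)\notin\mathcal R$, there is a nonzero vector $\pi$ with
$$\sum_j\pi_jr_j<\inf_{y\in\mathcal R}\sum_j\pi_jy_j.$$
Since $\mathcal R$ is stable under increasing any coordinate, $\pi\ge0$, and we may normalize it to a probability. The infimum is then the Bayes risk $v(\theta_J\mid\mathbf X)$ for the prior $\pi$, because the posterior mean belongs to $\mathcal C$. This contradicts the assumption. □

### 6.2 Proof of Lemma 2

If $w_0=0$, either the left-hand side is infinite or $w=f=0$, so we may assume that $w_0>0$. The right-hand side is convex in $f$, and it suffices to check the two endpoints.

For $f=0$, the inequality reads
$$w\log\big(w/(\eta w_0)\big)-w+\eta w_0\ge0,$$
which follows from $\log x\ge1-1/x$. For $f=\sqrt w$, the same bound with $x=\sqrt{w/w_0}$ gives
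$$w\log(w/w_0)-w+w_0\ge(\sqrt w-\sqrt{w_0})^2\ge(1-\eta)(\sqrt w-\sqrt{w_0})^2 .\qquad\square$$

Equality holds for $f^2=w=w_0$, and also for $f=0$ and $w=\eta w_0$. These two cases correspond to the outside and the inside of a hole in Section 2.2.
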